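# A SHORT PROOF OF THE CHARACTERIZATION OF CONDITIONAL INDEPENDENCES AMONG FOUR REGULAR GAUSSIAN VARIABLES

Claude

*Autonomous unpublished manuscript*

By a theorem of Lněnička and Matúš, the conditional independence structures of four jointly regular Gaussian variables are the gaussoids over a four-element set, with five exceptions up to isomorphism. A self-contained proof is given that needs neither the list of all gaussoids nor a table of their representations. Each gaussoid is viewed as a graph on eight vertices. If the graph is not a matching, it is represented by bordering a matrix of order three. The representable matchings, apart from one isomorphism class, come from a single construction in which conditional independence means the coincidence of two out of eight points on a line.

*Keywords:* conditional independence, regular Gaussian distribution, gaussoids, positive definite matrices, matchings, polar tetrahedra

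*AMS Subject Classification:* 60E05, 15A15, 05C70

## 1. INTRODUCTION

A conditional independence (*CI*) statement about a regular Gaussian (*rG*) vector says that a minor of its covariance matrix vanishes. To represent a given collection of such statements, one has to find a positive definite matrix for which they hold and all the others fail. Necessary conditions were derived in [7], and the collections obeying them were named *gaussoids* in [6]. No finite system of axioms characterizes the representability for all numbers of variables [9]. For four variables, Lněnička and Matúš [6, Theorem 3 and Corollary 5] showed that exactly five isomorphism classes of gaussoids are not representable, and that five further implications exclude them.

Their proof first represents the separation relations of graphs. It then sorts the gaussoids into 58 isomorphism classes, refutes five of them by separate calculations, and settles the rest by duality and a table of 26 parametric matrices, each having 24 minors to be examined. The representable classes were also found by a computer search [10]. The five implications were derived again by primary decomposition in [5], and the census of gaussoids was repeated and extended in [2]. Later work, such as [5, 11], takes the list of representable classes from [6].

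This paper proves the same characterization without that list. In Section 2, the 24 elementary *CI* statements become the edges of a graph on eight vertices, and the gaussoid axioms become a condition on neighbourhoods. This part restates known facts, see Remark 1. The main new step is Theorem 1 in Section 3. It builds a covariance matrix from eight suitably ordered numbers and decides all 24 statements by one argument. Section 4 shows that every gaussoid which is not a matching is representable. The matchings are treated in Section 5, which ends with the characterization, Theorem 3. Only the nine classes of maximal matchings are inspected individually, and five of them are the exceptions. Beyond the determinantal criterion for Gaussian *CI*, only elementary linear algebra is assumed.

## 2. CONDITIONAL INDEPENDENCE STATEMENTS AS EDGES

Throughout, $N=\{1,2,3,4\}$, and $i,j,k,l$ stand for its four elements in some order. Unions are written by juxtaposition. A *couple* $(ij|K)$ consists of an unordered pair $ij$ and a set $K\subseteq kl$, and a *relation* is a set of couples. Two relations are *isomorphic* if a permutation of $N$ carries one to the other.

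For a real matrix $A$ indexed by $N$, let $A_{I,J}$ be the submatrix with the rows $I$ and columns $J$, and $A_I=A_{I,I}$. Determinants are denoted by bars, with $|A_\emptyset|=1$. Positive definite matrices are understood to be symmetric. If $A$ is the covariance matrix of an *rG* vector $\xi$, then $\xi_i$ and $\xi_j$ are conditionally independent given $\xi_K$ exactly when $|A_{iK,jK}|=0$, see [5, Proposition 1.1]. Accordingly, a relation is *rG-representable* if it equals

$$\langle\!\langle A\rangle\!\rangle=\{(ij|K):\ |A_{iK,jK}|=0\}$$

for some positive definite $A$. Isomorphisms preserve this property.

**Definition 1.** A relation $\mathcal L$ is a *gaussoid* if, for every ordering $i,j,k,l$ of $N$ and $L\subseteq l$,

$$\{(ij|L),(ik|jL)\}\subseteq\mathcal L\ \Rightarrow\ \{(ik|L),(ij|kL)\}\subseteq\mathcal L,\tag{1}$$

$$\{(ij|kL),(ik|jL)\}\subseteq\mathcal L\ \Rightarrow\ \{(ij|L),(ik|L)\}\subseteq\mathcal L,\tag{2}$$

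$$\{(ij|L),(ik|L)\}\subseteq\mathcal L\ \Rightarrow\ \{(ij|kL),(ik|jL)\}\subseteq\mathcal L,\tag{3}$$

$$\{(ij|L),(ij|kL)\}\subseteq\mathcal L\ \Rightarrow\ (ik|L)\in\mathcal L\ \text{ or }\ (jk|L)\in\mathcal L.\tag{4}$$

Let $V$ consist of the eight *vertices* $k^-,k^+$, $k\in N$. The vertices $k^-$ and $k^+$ are *antipodal*, and $k^\pm$ abbreviates both of them. Each couple is identified with an *edge*, that is, with a pair of non-antipodal vertices, by

$$(ij|\emptyset)=k^-l^-,\qquad (ij|k)=k^+l^-,\qquad (ij|kl)=k^+l^+ .$$

Thus the edge records which of the two *remaining* variables are in the condition. Relations are now graphs on $V$. A set of vertices is called *admissible* if it has at most one element or is the union of two or three antipodal pairs.

**Lemma 1.** A relation is a gaussoid if and only if the neighbourhood of every vertex is admissible.

*Proof.* All couples in (1)–(4) are edges at one vertex, namely $l^-$ if $L=\emptyset$ and $l^+$ if $L=l$. Let $U$ be its neighbourhood. Then $(ij|L)\in\mathcal L$ means $k^-\in U$, and $(ij|kL)\in\mathcal L$ means $k^+\in U$. Hence (1)–(3) say that with any two non-antipodal vertices, $U$ contains their antipodes. Given this, (4) says that $U$ is not a single antipodal pair. $\square$

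In particular, every *matching*, a relation with pairwise disjoint edges, is a gaussoid. A vertex is called *heavy* if it has at least two neighbours. In a gaussoid, all degrees belong to $\{0,1,4,6\}$, and a heavy vertex adjacent to $x$ is also adjacent to the antipode of $x$.

**Lemma 2.** Let $P$ and $Q$ be $4\times4$ matrices with the columns $v_{k^-}$ and $v_{k^+}$, $k\in N$, respectively. Suppose that $P$ is invertible and $A=P^{-1}Q$ is positive definite. Then an edge $xy=(ij|K)$ belongs to $\langle\!\langle A\rangle\!\rangle$ if and only if $v_{j^-},v_{j^+},v_x,v_y$ are linearly dependent.

*Proof.* Multiplication by $P^{-1}$ turns the four vectors into the columns of $A$ indexed by $jK$ and the unit vectors indexed by $N\setminus iK$. Their determinant is $\pm|A_{iK,jK}|$. $\square$

The *dual* of a relation is obtained by reversing the signs of all vertices. Lemma 2 with $(P,Q)=(I,A)$ and $(P,Q)=(A,I)$, where $I$ is the identity matrix, has the following consequence.

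**Corollary 1.** If $A$ is positive definite then $\langle\!\langle A^{-1}\rangle\!\rangle$ is the dual of $\langle\!\langle A\rangle\!\rangle$.

**Lemma 3.** If $A$ is positive definite then $\langle\!\langle A\rangle\!\rangle$ is a gaussoid, in which the neighbourhood of $l^-$ depends only on $A_{ijk}$. Every admissible subset of $\{i^\pm,j^\pm,k^\pm\}$ arises in this way from a matrix $A_{ijk}$ with the unit diagonal and the other entries in $[0,\frac14]$.

*Proof.* Scale the rows and columns of $A$ to get the unit diagonal, and put $r_i=a_{jk}$, $r_j=a_{ik}$, $r_k=a_{ij}$. These numbers lie in $(-1,1)$. The neighbourhood $U$ of $l^-$ is given by

$$k^-\in U\iff r_k=0,\qquad\quad k^+\in U\iff r_k=r_ir_j,\tag{5}$$

and likewise for $i$ and $j$. If $U$ meets both pairs $j^\pm$ and $k^\pm$, then $|r_k|\le|r_ir_j|$ and $|r_j|\le|r_ir_k|$. This forces $r_j=r_k=0$, so $U$ contains both pairs. If $U$ contains the pair $k^\pm$, then $r_ir_j=0$, so $U$ contains $i^-$ or $j^-$. Hence $U$ is admissible. By Corollary 1 the neighbourhood of $l^+$ is admissible too, and Lemma 1 applies.

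By (5), the triples $(r_i,r_j,r_k)$ equal to

$$(\tfrac14,\tfrac14,\tfrac14),\quad(\tfrac14,\tfrac14,0),\quad(\tfrac14,\tfrac14,\tfrac1{16}),\quad(\tfrac14,0,0),\quad(0,0,0)$$

give $\emptyset$, $\{k^-\}$, $\{k^+\}$, $\{j^\pm,k^\pm\}$ and $\{i^\pm,j^\pm,k^\pm\}$, respectively. $\square$

**Remark 1.** The validity of (1)–(4) for *rG* vectors is due to [7], and Corollary 1 is contained in [6, Lemma 1]. In [2, 3], couples are regarded as the two-dimensional faces of a cube. The elements of $V$ are the facets of the four-dimensional cube, and Lemma 1 rephrases the local description of gaussoids in [3, Definition 1.1]. The matchings form the class ELU of [3, Section 4]. The use of the columns of $(I,A)$ in Lemma 2 follows [2].

## 3. REPRESENTATIONS BY EIGHT POINTS ON A LINE

A sequence of real numbers is *cyclically monotone* if one of its cyclic shifts is strictly increasing or strictly decreasing. A cyclically monotone quadruple $(p,q,r,s)$ satisfies

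$$(p-q)(q-r)(r-s)(s-p)<0,\tag{6}$$

because exactly three of the factors have the same sign.

**Theorem 1.** Let $t_x$, $x\in V$, be real numbers such that both quadruples

$$(t_{1^-},t_{1^+},t_{2^+},t_{2^-})\qquad\text{and}\qquad(t_{3^-},t_{3^+},t_{4^+},t_{4^-})\tag{7}$$

are cyclically monotone. Then the relation consisting of the edges $xy$ with $t_x=t_y$ is *rG*-representable.

*Proof.* Put $u_x=(1,t_x)^T$, $\delta_k=t_{k^+}-t_{k^-}\neq0$ and $B_k=\delta_k^{-1}u_{k^+}u_{k^-}^T$. The matrix

$$B_k^T-B_k=J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$$

does not depend on $k$, so $B_1-B_2$ is symmetric. The factorization

$$B_1-B_2=(u_{1^+},u_{2^+})\,\operatorname{diag}(\delta_1^{-1},-\delta_2^{-1})\,(u_{1^-},u_{2^-})^T$$

and (6) give

$$|B_1-B_2|=-\frac{(t_{2^+}-t_{1^+})(t_{2^-}-t_{1^-})}{(t_{1^+}-t_{1^-})(t_{2^+}-t_{2^-})}>0 .$$

Thus $B_1-B_2$ is positive or negative definite, and so is $B_3-B_4$. Choose $c_1=-c_2$ and $c_3=-c_4$ in $\{-1,1\}$ such that $c_1B_1+c_2B_2$ and $c_3B_3+c_4B_4$ are positive definite.

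For a real $\varepsilon$ let

$$w_k=(1,\,c_k\varepsilon)^T\quad(k=1,2),\qquad\quad w_k=(-c_k\varepsilon,\,1)^T\quad(k=3,4).$$

Any two of these vectors are linearly independent when $0<\varepsilon<1$. Moreover,

$$\sum_{k\in N}c_k\,w_kw_k^T=\begin{pmatrix}0&2\varepsilon\\2\varepsilon&0\end{pmatrix}+\begin{pmatrix}0&-2\varepsilon\\-2\varepsilon&0\end{pmatrix}=0.\tag{8}$$

Define the columns of $P$ and $Q$ in $\mathbb R^2\otimes\mathbb R^2=\mathbb R^4$ by

$$v_{k^-}=w_k\otimes u_{k^-},\qquad\quad v_{k^+}=c_k\delta_k^{-1}\,w_k\otimes u_{k^+},$$

and consider

$$M=QP^T=\sum_{k\in N}v_{k^+}v_{k^-}^T=\sum_{k\in N}c_k\,w_kw_k^T\otimes B_k .$$

By (8), $M^T-M=\big(\sum_k c_kw_kw_k^T\big)\otimes J=0$ for every $\varepsilon$. At $\varepsilon=0$ the matrix $M$ is block diagonal, with the positive definite blocks $c_1B_1+c_2B_2$ and $c_3B_3+c_4B_4$. Fix $0<\varepsilon<1$ so small that $M$ is positive definite. Then $P$ is invertible and $A=P^{-1}Q=P^{-1}M(P^{-1})^T$ is positive definite.

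Let $xy=(ij|K)$ be any edge. The vectors $v_{j^-},v_{j^+}$ form a basis of $w_j\otimes\mathbb R^2$. This is the kernel of the linear map $\mathbb R^4\to\mathbb R^2$ given by $w\otimes u\mapsto\det(w_j,w)\,u$. The map sends $v_x$ and $v_y$ to nonzero multiples of $u_x$ and $u_y$. By Lemma 2, $xy\in\langle\!\langle A\rangle\!\rangle$ if and only if $u_x$ and $u_y$ are linearly dependent, that is, $t_x=t_y$. $\square$

**Remark 2.** The columns of $P$ and $Q$ are dual bases for the scalar product given by $M^{-1}$, and hence the vertices of two mutually polar tetrahedra. By a classical theorem of Chasles, the lines joining the corresponding vertices of such tetrahedra belong, in general position, to one ruling of a quadric, see [4, Section 2.3]. This fact motivates the construction but is not used in it. Here the four lines are $w_k\otimes\mathbb R^2$, and $t_x$ specifies the line of the other ruling through $v_x$. Separate linear changes of coordinates in these four planes give the group action studied in [2, Section 3]. Obtaining positive definiteness from a limit is a device used also in [1, 6].

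## 4. THE GAUSSOIDS THAT ARE NOT MATCHINGS

Let $X=\{1^\pm,2^\pm\}$ and $Y=\{3^\pm,4^\pm\}$. A gaussoid that is not a matching has a heavy vertex. After a permutation of $N$, and possibly a passage to the dual, $4^-$ is adjacent to all vertices of $X$. Such a gaussoid is almost determined by the neighbourhood of $3^-$.

**Lemma 4.** Let $\mathcal L$ and $\mathcal M$ be gaussoids in both of which $4^-$ is adjacent to all vertices of $X$. Suppose that they agree on the edge $1^-2^-$ and that $3^-$ has the same neighbourhood $U$ in both. If $\mathcal L\neq\mathcal M$ then they differ only in the edge $3^+4^+$, neither contains $1^-2^-$, and $U=\emptyset$.

*Proof.* Suppose that one of the gaussoids has an edge inside $X$. Its ends are also adjacent to $4^-$, so they are heavy, and each is adjacent to the antipode of the other. Then all vertices of $X$ are heavy, and the gaussoid contains all twelve edges that avoid $3^\pm$. Since $1^-2^-$ is among them, the same is true for the other gaussoid. The six ends of these edges are heavy, whence $3^+$ has the neighbourhood $U$ in both. This gives $\mathcal L=\mathcal M$.

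Thus neither gaussoid has an edge inside $X$. By Lemma 1, the neighbourhood of $x\in X$ is $Y$ if $x\in U$, and $\{4^-\}$ otherwise. As $4^-$ is heavy, the edge $3^+4^-$ is present exactly when $4^-\in U$. Therefore $\mathcal L$ and $\mathcal M$ differ only in $3^+4^+$. The only consecutive numbers among the possible degrees $0,1,4,6$ are $0$ and $1$, so no other edge meets $3^+$ or $4^+$. But a vertex of $U$ other than $4^+$ would be adjacent to $3^+$, and $4^+\in U$ would give the edge $3^-4^+$. Hence $U=\emptyset$. $\square$

**Theorem 2.** Every gaussoid over $N$ that is not a matching is *rG*-representable.

*Proof.* By Corollary 1, it can be assumed that $4^-$ is adjacent to all vertices of $X$ in the given gaussoid $\mathcal L$. Let $U$ be the neighbourhood of $3^-$. The matrix

$$A=\begin{pmatrix}1&a&0&b\\a&1&0&c\\0&0&1&d\\b&c&d&1\end{pmatrix},\qquad a,b,c,d\in[0,\tfrac14],$$

is strictly diagonally dominant, hence positive definite. By (5), $4^-$ is adjacent to all vertices of $X$ in the gaussoid $\langle\!\langle A\rangle\!\rangle$. Using Lemma 3, choose $a,b,c$ so that $3^-$ has the neighbourhood $U$. Put $d=0$ if $\mathcal L$ contains $1^-2^-=(34|\emptyset)$, and $d=\frac14$ otherwise.

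Lemma 4 gives $\mathcal L=\langle\!\langle A\rangle\!\rangle$, except possibly when $U=\emptyset$ and $d=\frac14$. In that case it remains to adjust the edge $3^+4^+=(12|34)$, whose minor is $a(1-d^2)-bc$. Take $b=c=\frac14$, with $a=\frac1{15}$ if the edge belongs to $\mathcal L$ and $a=\frac14$ if it does not. Both choices leave the neighbourhood of $3^-$ empty, and the minor vanishes only for the first one. $\square$

## 5. REPRESENTABILITY BY FOUR VARIABLES

The five exceptional gaussoids, with their labels from [6], are the matchings

$$\begin{aligned}
\mathcal L_5&=\{(13|\emptyset),(24|\emptyset),(14|23),(23|14)\}&&=\{2^-4^-,\ 1^-3^-,\ 2^+3^+,\ 1^+4^+\},\\
\mathcal L_{15}&=\{(23|\emptyset),(14|2),(14|3),(23|14)\}&&=\{1^-4^-,\ 2^+3^-,\ 2^-3^+,\ 1^+4^+\},\\
\mathcal L_{22}&=\{(13|\emptyset),(14|2),(24|3),(23|14)\}&&=\{2^-4^-,\ 2^+3^-,\ 1^-3^+,\ 1^+4^+\},\\
\mathcal L_{29}&=\{(12|3),(13|4),(14|2)\}&&=\{3^+4^-,\ 2^-4^+,\ 2^+3^-\},\\
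\mathcal L_{31}&=\{(12|3),(13|4),(24|1),(34|2)\}&&=\{3^+4^-,\ 2^-4^+,\ 1^+3^-,\ 1^-2^+\}.
\end{aligned}$$

They fail to be representable for a common reason. Given indeterminates $z_1,\dots,z_4$, put $z_{k^+}=z_k$ and $z_{k^-}=z_k-1$, and assign to a relation $\mathcal L$ the polynomial

$$f_{\mathcal L}=\sum_{xy\in\mathcal L}z_xz_y .$$

**Lemma 5.** If $A$ is positive definite, $\mathcal L\subseteq\langle\!\langle A\rangle\!\rangle$ and $f_{\mathcal M}=f_{\mathcal L}$, then $\mathcal M\subseteq\langle\!\langle A\rangle\!\rangle$.

*Proof.* Let $\#S$ be the cardinality and $1_S$ the indicator vector of $S\subseteq N$. Define a linear functional on polynomials by

$$\Lambda(f)=-\sum_{S\subseteq N}(-1)^{\#S}f(1_S)\ln|A_S| .$$

For $xy=(ij|K)$, the value of $z_xz_y$ at $1_S$ is $(-1)^{\#K}$ if $S\cap kl=K$, and zero otherwise. The Desnanot–Jacobi identity $|A_{iK}||A_{jK}|-|A_K||A_{ijK}|=|A_{iK,jK}|^2$ then yields

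$$\Lambda(z_xz_y)=\ln\frac{|A_{iK}||A_{jK}|}{|A_K||A_{ijK}|}\ \ge\ 0,$$

with equality if and only if $xy\in\langle\!\langle A\rangle\!\rangle$. Hence a relation is contained in $\langle\!\langle A\rangle\!\rangle$ exactly when $\Lambda$ annihilates its polynomial. $\square$

**Corollary 2.** Every *rG*-representable relation $\mathcal L$ satisfies

$$\begin{aligned}
\mathcal L_5\subseteq\mathcal L\ \text{ or }\ \mathcal L_{15}\subseteq\mathcal L\ &\Rightarrow\ (14|\emptyset)\in\mathcal L,\\
\mathcal L_{22}\subseteq\mathcal L\ &\Rightarrow\ (23|\emptyset)\in\mathcal L,\\
\mathcal L_{29}\subseteq\mathcal L\ \text{ or }\ \mathcal L_{31}\subseteq\mathcal L\ &\Rightarrow\ (12|\emptyset)\in\mathcal L.
\end{aligned}\tag{9}$$

In particular, none of the five exceptional gaussoids is *rG*-representable.

*Proof.* With $s=z_1+z_2+z_3+z_4$, the five polynomials are as follows.

| $m$ | polynomial of $\mathcal L_m$ | $\pi$ | a couple of $\pi(\mathcal L_m)$ |
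|---|---|---|---|
| 5 | $(z_1+z_2)(z_3+z_4)-s+2$ | $(3\,4)$ | $(14\vert\emptyset)$ |
| 15 | $2z_1z_4+2z_2z_3-s+1$ | $(1\,2)(3\,4)$ | $(14\vert\emptyset)$ |
| 22 | $(z_1+z_2-1)(z_3+z_4)-2z_2+1$ | $(3\,4)$ | $(23\vert 4)$ |
| 29 | $z_2z_3+z_2z_4+z_3z_4-z_2-z_3-z_4$ | $(2\,3)$ | $(13\vert 2)$ |
| 31 | $(z_1+z_4)(z_2+z_3)-s$ | $(2\,3)$ | $(13\vert 2)$ |

Each polynomial is invariant under the permutation $\pi$ in its row. By Lemma 5, $\mathcal L_m\subseteq\mathcal L$ implies $\pi(\mathcal L_m)\subseteq\mathcal L$. This settles $m=5$ and $m=15$. For $m=22$ apply (2) to $(23|4)$ and $(24|3)$, and for $m=29,31$ apply it to $(12|3)$ and $(13|2)$. $\square$

**Remark 3.** The number $\Lambda(z_xz_y)$ is twice a conditional mutual information. Deducing *CI* implications from linear identities among these quantities is the method of Studený [8], and its applicability to (9) was pointed out in [6, Remark 4]. The polynomials only serve to display the required identities as symmetries.

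**Lemma 6.** A matching that is not isomorphic to one of the five exceptional gaussoids is *rG*-representable.

*Proof.* Forgetting the signs and merging parallel edges turns a matching $\mathcal L$ into a simple graph on $N$ with degrees at most two. Such a graph is a subgraph of a four-cycle, or a triangle with an isolated vertex. In the latter case $\mathcal L$ has exactly three edges. So there are three cases. In the first two, Theorem 1 is used with the first quadruple in (7) equal to $(1,2,3,4)$.

*At most three edges, and no triangle.* After a permutation of $N$, every edge joins $X$ to $Y$. Give each matched vertex of $Y$ the value of its partner. This prescribes at most three entries of the second quadruple in (7), and they are distinct. Any three distinct numbers are cyclically monotone. A fourth number can be inserted at any given position, and chosen freely from a nonempty open interval, without losing this property. Hence the quadruple has a cyclically monotone completion by numbers outside $\{1,2,3,4\}$, and Theorem 1 represents $\mathcal L$.

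*Four edges.* All vertices are covered, so the number $p$ of edges with two plus signs equals the number of edges with two minus signs.

If $p=2$, the edges of these two kinds define two partitions of $N$ into pairs. Up to isomorphism, different partitions give $\mathcal L_5$, and equal ones give $\{1^-3^-,1^+3^+,2^+4^+,2^-4^-\}$.

If $p=1$, assume that $1^+4^+\in\mathcal L$. Up to the transpositions $(1\,4)$ and $(2\,3)$, the edge with two minus signs is $1^-4^-$, $2^-4^-$ or $2^-3^-$. The first choice forces $\mathcal L_{15}$ and the second one $\mathcal L_{22}$. The third one gives $\{2^-3^-,1^-3^+,1^+4^+,2^+4^-\}$, up to $(2\,3)$.

If $p=0$, the edges are $k^+\sigma(k)^-$, $k\in N$, for a permutation $\sigma$ without fixed points. Up to isomorphism, a four-cycle gives $\mathcal L_{31}$, and two transpositions give $\{2^+3^-,2^-3^+,1^-4^+,1^+4^-\}$.

The three non-exceptional matchings just found are represented by Theorem 1, with the second quadruple in (7) equal to $(1,2,3,4)$, $(4,1,2,3)$ and $(3,4,1,2)$, respectively.

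*A triangle.* Assume that $\mathcal L$ covers $2^\pm,3^\pm,4^\pm$. Again there are equally many edges with two plus signs and with two minus signs. If there are none, $\mathcal L$ is isomorphic to $\mathcal L_{29}$. Otherwise there is one of each kind, lying over different sides of the triangle, and $\mathcal L$ is isomorphic to

$$\{3^-4^-,\ 2^+4^+,\ 2^-3^+\}=\{(12|\emptyset),(13|24),(14|3)\}.\tag{10}$$

Consider

$$A=\begin{pmatrix}2&0&1&1\\0&2&1&2\\1&1&2&2\\1&2&2&3\end{pmatrix},\qquad A^{-1}=\begin{pmatrix}1&1&0&-1\\1&3&1&-3\\0&1&2&-2\\-1&-3&-2&4\end{pmatrix}.$$

The leading principal minors of $A$ are $2,4,4,1$, so $A$ is positive definite. The equalities $a_{12}=0$, $(A^{-1})_{1,3}=0$ and $a_{14}a_{33}=a_{13}a_{34}$ show that $\langle\!\langle A\rangle\!\rangle$ contains (10). By (5) and Corollary 1, a heavy vertex would require two zeros above the diagonal in $A$ or two in $A^{-1}$. Thus $\langle\!\langle A\rangle\!\rangle$ is a matching. It equals (10) because only the antipodal vertices $1^\pm$ are left uncovered. $\square$

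**Theorem 3.** (Lněnička and Matúš) The *rG*-representable relations over $N=\{1,2,3,4\}$ are precisely the gaussoids isomorphic to none of $\mathcal L_5$, $\mathcal L_{15}$, $\mathcal L_{22}$, $\mathcal L_{29}$ and $\mathcal L_{31}$.

*Proof.* A representable relation is a gaussoid by Lemma 3, and it is not exceptional by Corollary 2. Conversely, a non-exceptional gaussoid is representable by Lemma 6 if it is a matching, and by Theorem 2 if it is not. $\square$

The implications (9), with the variables permuted in all ways, are the implications (17)–(21) of [6] over a four-element set. Since each exceptional gaussoid violates one of them, Corollary 2 and Theorem 3 also give the axiomatic form of the characterization.

**Corollary 3.** A relation over a four-element set is *rG*-representable if and only if it satisfies (1)–(4) and (9) under every permutation of the variables.
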